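# Fourth-Root Conservatism for Chance-Constrained LMIs with Low-Rank Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study an $n\times n$ linear matrix inequality (LMI) that depends affinely on $L$ independent parameters, uniformly distributed on an interval or on its two endpoints, and that must hold with probability at least $1-\epsilon$, where $\epsilon\le 1/20$. The standard polynomial-size convex condition for this requirement may shrink the admissible uncertainty radius by a factor of order $\sqrt{\ln(n/\epsilon)}$. We prove that a condition with skew-symmetric slack blocks reduces the factor to $O(\sqrt{\ln n}+(\nu\ln(1/\epsilon))^{1/4})$, where $\nu$ bounds the rank of the coefficient of each parameter. For quadratic stability of interval matrices, $\nu=2$. We also prove that some loss is unavoidable in this case. For $\epsilon=2^{-\alpha L}$, with $\alpha>0$ small and fixed, it is NP-hard to approximate the probabilistic quadratic stability radius within any factor below $1/(60\sqrt\alpha)$, while the factor $24/\sqrt\alpha$ is attained by an LMI that disregards the probabilities. Whether the exponent $1/4$ is optimal is left open.**

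***Index Terms*—Chance constraints, computational complexity, interval matrices, linear matrix inequalities (LMIs), probabilistic robustness, quadratic stability.**

## I. Introduction

Consider the uncertain LMI

$$F(x,r\xi)\preceq 0,\qquad F(x,\xi)\doteq F_0(x)+\sum_{i=1}^L\xi_iF_i(x) \tag{1}$$

where the symmetric $n\times n$ matrices $F_i(x)$ are affine in $x\in\mathbb R^m$, the uncertainty $\xi$ ranges over $[-1,1]^L$, and $r>0$ is the uncertainty radius. The basic example is quadratic stability of an interval matrix:

$$A^TP+PA\preceq0,\qquad P\succ0,\qquad A=A_0+r\,[S_{ij}\xi_{ij}]. \tag{2}$$

Here $P$ is the variable and $L$ is the number of nonzero $S_{ij}$. The coefficient of $\xi_{ij}$ is $S_{ij}(Pe_ie_j^T+e_je_i^TP)$, which has rank at most two.

Deciding whether (1) holds for all $\xi$ is NP-hard [15]. Calafiore and Polyak [7] proposed to draw $\xi$ at random and correct $x$ by subgradient steps. They applied this method to (2), and assessed the solutions by their empirical probability of feasibility. In these terms, the goal is a point of

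$$\mathcal X_\epsilon(r)\doteq\{x:\ \Pr\{F(x,r\xi)\not\preceq0\}\le\epsilon\}.$$

For (2), the *probabilistic quadratic stability radius* $r_\epsilon$ is the supremum of the $r$ for which $\mathcal X_\epsilon(r)$ contains some $P\succ0$.

Monte Carlo validation, like scenario design [6], needs at least of the order of $1/\epsilon$ samples. We ask how much of the radius must be given up if the effort is to stay polynomial however small $\epsilon$ is. A family of convex sets $\mathcal Y(r)$ is called a *safe approximation with conservatism* $\Gamma$ if

$$\mathcal X_\epsilon(\Gamma r)\subseteq\mathcal Y(r)\subseteq\mathcal X_\epsilon(r),\qquad\forall r>0.$$

Three approaches are available.

1. The arrow LMI of Ben-Tal and Nemirovski [3], analyzed by So [19] (see also [21]), has conservatism $O(\sqrt{\ln(n/\epsilon)})$.
2. One may sample at an inflated radius [16], [10]. For Gaussian-type tails, $N$ samples call for an inflation of order $\sqrt{\ln(1/\epsilon)/\ln N}$.
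3. One may ignore the probabilities and use the matrix cube relaxation [2]. For (2), it determines the worst-case radius within the factor $\pi/2$, but that radius can be far below $r_\epsilon$.

To our knowledge, no polynomial-size approximation was known whose conservatism is bounded by a power of $\ln(1/\epsilon)$ smaller than $1/2$, up to logarithmic factors in the dimensions, even for (2).

Our first result (Theorem 1) gives one. If the $F_i(x)$, $i\ge1$, have rank at most $\nu$, two LMIs of the same order as the arrow LMI achieve conservatism $O(\sqrt{\ln n}+(\nu\ln(1/\epsilon))^{1/4})$. This improves the order of the first bound when $\ln(1/\epsilon)\gg\nu+\ln n$. For bounded $\nu$ and $N$ polynomial in $n$, it improves the second when $\ln(1/\epsilon)\gg\ln^2n$.

Our second result (Theorem 2) is a lower bound for (2). When $\epsilon=2^{-\alpha L}$, with $\alpha$ small and fixed, the third approach is optimal up to an absolute constant unless P = NP, and its conservatism is of order $\alpha^{-1/2}$. In particular, $r_\epsilon$ cannot be approximated within any constant factor. Allowing a small risk of violation can therefore make the radius harder to approximate than it is in the worst case.

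Several ingredients come from earlier work. The tail estimates of Section II adapt those of Dilworth and Montgomery-Smith [11]. Our main LMI is a degree-two matrix sum-of-squares certificate, of the kind studied for the cube by Chen and Lall [9]. What is new is its analysis, which rests on Lemma 4. A related halving of an exponent, by testing along directions supplied by the data, was obtained for the $2\to4$ norm by Hopkins and Tiegel [14]. Geometric means of a strong and a weak variance also occur in [1]. The hardness proof follows the idea of encoding labels by coordinate vectors, as in Briët, Regev and Saket [5]. For the related sparse principal component problem, hardness of every constant factor was shown in [8] under the small-set expansion hypothesis.

## II. Preliminaries and Tail Estimates

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

*Assumption 1:* The vector $\xi$ is uniformly distributed either on $[-1,1]^L$ or on $\{-1,1\}^L$, and $0<\epsilon\le1/20$.

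These are the two distributions used in the examples of [7]. Define

$$\kappa\doteq4\ln(2/\epsilon),\qquad T\doteq\{t\in[-1,1]^L:\ |t|^2\le\kappa\}.$$

For a given $x$, write $Q=-F_0(x)$ and $F_i=F_i(x)$. Call $x$ *regular* if $Q\succeq0$ and $\ker Q\subseteq\ker F_i$ for all $i$. In this case let $H_i=Q^{-1/2}F_iQ^{-1/2}$, where the inverse is taken on the range of $Q$, and let $H(t)=\sum_it_iH_i$. Then $F_i=Q^{1/2}H_iQ^{1/2}$, the rank of $H_i$ equals that of $F_i$, and

$$F(x,t)\preceq0\iff H(t)\preceq I.$$

Two quantities govern the violation probability:

$$\sigma\doteq\Big\|\sum_iH_i^2\Big\|^{1/2},\qquad W\doteq\max_{t\in T}\|H(t)\|.$$

Since $T=-T$, we also have $W=\max_{t\in T}\lambda_{\max}(H(t))$. By a Schur complement, for $b>0$ the arrow LMI

$$\mathcal A(x,b)\doteq\begin{bmatrix}Q&bF_1&\cdots&bF_L\\ bF_1&Q&&\\ \vdots&&\ddots&\\ bF_L&&&Q\end{bmatrix}\succeq0 \tag{3}$$

holds if and only if $x$ is regular and $b\sigma\le1$. The standard safe approximation is (3) with $b=r\sqrt{2\ln(n/\epsilon)}$.

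*Lemma 1:* If the $\xi_i$ are independent, have zero mean and lie in $[-1,1]$, then

$$\Pr\{\lambda_{\max}(H(\xi))>\sigma\sqrt{2\ln2n}+2W\}\le\epsilon.$$

*Proof:* We may assume $\sigma>0$. Hoeffding's lemma gives $Ee^{\theta\xi_iH_i}\preceq e^{\theta^2H_i^2/2}$. The matrix Laplace transform bound [21] then gives $\Pr\{\lambda_{\max}(H(\xi))\ge s\}\le ne^{-s^2/(2\sigma^2)}$. Hence the closed convex set

$$\mathcal C=\{y\in[-1,1]^L:\ \lambda_{\max}(H(y))\le\sigma\sqrt{2\ln2n}\}$$

has probability at least $1/2$. Talagrand's inequality [20], for a product measure on $[-1,1]^L$ and a convex subset $\mathcal C$, states that

$$\Pr\{\mathcal C\}\,\Pr\{\operatorname{dist}(\xi,\mathcal C)\ge2s\}\le e^{-s^2/4}.$$

Take $s^2=\kappa$. With probability at least $1-\epsilon$ we have $\xi=y+2t$, with $y\in\mathcal C$ and $|t|^2\le\kappa$. Both $\xi$ and $y$ lie in the cube, so $t\in T$, and the claim follows. □

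*Lemma 2:* Under Assumption 1, every $x\in\mathcal X_\epsilon(R)$ is regular and satisfies $R\sigma\le3$ and $RW\le15$.

*Proof:* For vectors $y_i$, let $Z=\sum_i\xi_iy_i$. Since $E\xi_i^2\ge1/3$ and $E\xi_i^4\le3(E\xi_i^2)^2$, we have $E|Z|^2\ge\frac13\sum_i|y_i|^2$ and $E|Z|^4\le3(E|Z|^2)^2$. The Paley–Zygmund inequality yields

$$\Pr\Big\{|Z|\ge\tfrac13\Big(\sum_i|y_i|^2\Big)^{1/2}\Big\}\ge\tfrac4{27}. \tag{4}$$

By symmetry of $\xi$, the event $-Q\preceq R\sum_i\xi_iF_i\preceq Q$ has probability at least $1-2\epsilon>23/27$. It therefore meets every event of the form (4). It follows that $Q\succeq0$. For $u\in\ker Q$, the event implies $\sum_i\xi_iF_iu=0$, so (4) with $y_i=F_iu$ gives $F_iu=0$. Thus $x$ is regular. Taking $y_i=H_iu$, with $u$ a top unit eigenvector of $\sum_iH_i^2$, gives $R\sigma\le3$.

Next choose $t\in T$ and a unit vector $u$ with $W=\sum_it_iw_i$, where $w_i=u^TH_iu$. Let $k\ge1$ be the largest integer with $(2/27)^k>\epsilon$. Then $\ln(1/\epsilon)\le2k\ln(27/2)$, whence $\kappa\le24k$.

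Scan the indices in order, closing a block $B$ as soon as $\sum_{i\in B}t_i^2>\kappa/k$. This produces at most $k$ blocks, each with $|t_B|^2\le\kappa/k+1\le25$. Hence $W\le5\sum_B|w_B|$. By (4) and symmetry, each block satisfies $\sum_{i\in B}\xi_iw_i\ge|w_B|/3$ with probability at least $2/27$, and the blocks are independent. So $u^TH(\xi)u\ge W/15$ with probability greater than $\epsilon$, which forces $RW\le15$. □

The last preliminary is a form of Nesterov's $\pi/2$ theorem [17].

*Lemma 3:* For every $L\times L$ matrix $G\succeq0$ there exist $\delta_0,\ldots,\delta_L\ge0$ such that

$$G\preceq\operatorname{diag}(\delta_0+\delta_1,\ldots,\delta_0+\delta_L),\qquad\kappa\delta_0+\sum_{j=1}^L\delta_j\le\frac\pi2\max_{t\in T}t^TGt.$$

*Proof:* By semidefinite duality, the least value of $\kappa\delta_0+\sum_j\delta_j$ is attained. It equals the maximum of $\operatorname{Tr}GY$ over $Y\succeq0$ with $Y_{jj}\le1$ and $\operatorname{Tr}Y\le\kappa$. Given such a $Y$, draw $g\sim N(0,Y)$ and set $t_j=\sqrt{Y_{jj}}\operatorname{sign}g_j$, so that $t\in T$. The arcsine formula and the Schur product theorem give $Ett^T\succeq\frac2\pi Y$. □

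## III. Approximation with Fourth-Root Conservatism

The constraint on $\sigma$ in Lemma 1 is already an LMI. The difficulty lies in $W$. The arrow LMI effectively replaces $W$ by $\sqrt\kappa\,\sigma$, and the square root comes from this step.

Let $\mathcal Y(r)$ be the set of $x$ such that

$$\mathcal A\big(x,r\sqrt{8\ln2n}\big)\succeq0 \tag{5}$$

and such that, for some $Y_0,\ldots,Y_L\succeq0$ and some *skew-symmetric* $n\times n$ matrices $K_{ij}$, $1\le i<j\le L$,

$$\begin{bmatrix}Q-\kappa Y_0-\sum_{i=1}^LY_i&-2rF_1&-2rF_2&\cdots&-2rF_L\\ -2rF_1&Y_0+Y_1&K_{12}&\cdots&K_{1L}\\ -2rF_2&K_{12}^T&Y_0+Y_2&\cdots&K_{2L}\\ \vdots&\vdots&\vdots&\ddots&\vdots\\ -2rF_L&K_{1L}^T&K_{2L}^T&\cdots&Y_0+Y_L\end{bmatrix}\succeq0. \tag{6}$$

Both inequalities have order $n(L+1)$ and are linear in $(x,Y,K)$. The risk level enters only through the coefficient $\kappa$.

Without the $K_{ij}$, one has to dominate the form $\sum_{i,j}\langle H_iz_i,H_jz_j\rangle$ by a block-diagonal form. The $K_{ij}$ allow us to exchange $z_i$ and $z_j$ first. The next lemma bounds the cost of dominating the exchanged form.

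*Lemma 4:* Let $H_1,\ldots,H_L$ be symmetric of rank at most $\nu$, and let

$$\gamma^2\doteq\sqrt{\pi\nu\kappa/2}\;\sigma W.$$

There exist $Z_0,\ldots,Z_L\succeq0$ with $\kappa Z_0+\sum_{j=1}^LZ_j\preceq\gamma^2I$ such that, for all $z_1,\ldots,z_L\in\mathbb R^n$,

$$\sum_{i,j=1}^L\langle H_iz_j,H_jz_i\rangle\le\sum_{j=1}^Lz_j^T(Z_0+Z_j)z_j. \tag{7}$$

*Proof:* If $\sigma W=0$, all the $H_i$ vanish and there is nothing to prove. Otherwise write $H_i=\sum_s\mu_{is}v_{is}v_{is}^T$, with at most $\nu$ orthonormal eigenvectors $v_{is}$ for each $i$.

The quadratic form $c\mapsto|H(c)v_{is}|^2$ is positive semidefinite and is at most $W^2$ on $T$. By Lemma 3, there exist $\delta_j^{is}\ge0$ with

$$|H(c)v_{is}|^2\le\sum_{j=1}^L(\delta_0^{is}+\delta_j^{is})c_j^2\quad\forall c\in\mathbb R^L,\qquad\kappa\delta_0^{is}+\sum_{j=1}^L\delta_j^{is}\le\frac\pi2W^2. \tag{8}$$

Define $c^{is}\in\mathbb R^L$ by $c_j^{is}=\mu_{is}\langle v_{is},z_j\rangle$. Expanding $H_i$ gives, for any $\beta>0$,

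$$\begin{aligned}\sum_{i,j}\langle H_iz_j,H_jz_i\rangle&=\sum_{i,s}\langle H(c^{is})v_{is},z_i\rangle\\&\le\frac\beta2\sum_{i,s}|H(c^{is})v_{is}|^2+\frac\nu{2\beta}\sum_i|z_i|^2.\end{aligned}$$

By the first part of (8), inequality (7) holds with

$$Z_j=\frac\beta2\sum_{i,s}\delta_j^{is}\mu_{is}^2v_{is}v_{is}^T\quad(j\ge1),\qquad Z_0=\frac\beta2\sum_{i,s}\delta_0^{is}\mu_{is}^2v_{is}v_{is}^T+\frac\nu{2\beta}I.$$

By the second part of (8), and since $\sum_{i,s}\mu_{is}^2v_{is}v_{is}^T=\sum_iH_i^2\preceq\sigma^2I$,

$$\kappa Z_0+\sum_{j=1}^LZ_j\preceq\Big(\frac{\pi\beta}4\sigma^2W^2+\frac{\nu\kappa}{2\beta}\Big)I.$$

For $\beta=\sqrt{2\nu\kappa/\pi}/(\sigma W)$, the right side is $\gamma^2I$. □

*Theorem 1:* Let Assumption 1 hold, and let $\operatorname{rank}F_i(x)\le\nu$ for all $x$ and all $i\ge1$. Then (5), (6) define a safe approximation with conservatism

$$\Gamma=\max\Big\{9\sqrt{\ln2n},\ 43\big(\nu\ln(2/\epsilon)\big)^{1/4}\Big\}.$$

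*Proof:* Let $x\in\mathcal Y(r)$. By (5), $x$ is regular and $r\sigma\sqrt{2\ln2n}\le1/2$. Multiply (6) on the left by $[I,t_1I,\ldots,t_LI]$ and on the right by its transpose. The skew-symmetric blocks cancel, and we obtain

$$Q-4r\sum_it_iF_i\succeq(\kappa-|t|^2)Y_0+\sum_i(1-t_i^2)Y_i.$$

The right side is positive semidefinite for $t\in T$, so $2rW\le1/2$. Lemma 1 now gives $x\in\mathcal X_\epsilon(r)$.

Conversely, let $x\in\mathcal X_\epsilon(\Gamma r)$. By Lemma 2, $x$ is regular, $r\sigma\le3/\Gamma$ and $rW\le15/\Gamma$. Since $3\sqrt8<9$, inequality (5) holds. Moreover,

$$4r\gamma\le\frac{4\sqrt{45}\,\big(2\pi\nu\ln(2/\epsilon)\big)^{1/4}}\Gamma\le1. \tag{9}$$

It suffices to solve (6) with $I$ and $H_i$ in place of $Q$ and $F_i$. Multiplying every block on both sides by $Q^{1/2}$ then gives a solution of (6) itself. Take the $Z_j$ from Lemma 4 and set

$$Y_j=8r^2Z_j,\qquad K_{ij}=8r^2(H_iH_j-H_jH_i).$$

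Each $K_{ij}$ is skew-symmetric, and the same formula gives $K_{ji}=K_{ij}^T$.

Evaluate the quadratic form of (6) at $(u,z_1,\ldots,z_L)$, and write $y=\sum_iH_iz_i$. We have

$$\sum_{i\ne j}z_i^T(H_iH_j-H_jH_i)z_j=|y|^2-\sum_{i,j}\langle H_iz_j,H_jz_i\rangle.$$

By Lemma 4, the quadratic form is therefore at least

$$(1-8r^2\gamma^2)|u|^2-4r\langle u,y\rangle+8r^2|y|^2=\Big(\frac12-8r^2\gamma^2\Big)|u|^2+\frac12|u-4ry|^2.$$

This is nonnegative by (9). □

*Remarks:* The inclusion $\mathcal Y(r)\subseteq\mathcal X_\epsilon(r)$ uses neither the rank bound nor uniformity. It holds for all independent zero-mean parameters in $[-1,1]$. Further convex constraints on $x$, and a convex objective, can be added freely.

The choice $Y_0=Q/(2\kappa)$, with all other auxiliary matrices zero, solves (6) whenever $4r\sqrt\kappa\,\sigma\le1$. So for any rank, the conservatism is at most $\max\{9\sqrt{\ln2n},12\sqrt\kappa\}$, which is the order of the standard bound. We have not optimized the constants, and the improvement proved here is asymptotic.

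## IV. Limits of Polynomial-Time Approximation

We now specialize to (2). The matrix cube relaxation is the system

$$Y_i\succeq\pm rF_i\quad(i=1,\ldots,L),\qquad\sum_iY_i\preceq Q. \tag{10}$$

It implies $F(x,r\xi)\preceq0$ on the whole cube. Conversely, for coefficients of rank at most two, (10) is solvable whenever $x$ is robustly feasible at radius $\pi r/2$ [2].

The cube is contained in $\max\{1,\sqrt{L/\kappa}\}\,T$. By Lemma 2, under Assumption 1 the system (10) is therefore a safe approximation of (2) with conservatism

$$24\max\{1,\sqrt{L/\kappa}\}. \tag{11}$$

For $\epsilon=2^{-\alpha L}$ and $\alpha\le1$, this is at most $24/\sqrt\alpha$. The next theorem shows that this order cannot be improved.

*Theorem 2:* Fix $0<\alpha<1/3600$ and either of the two distributions in Assumption 1. Given rational matrices $A_0$ and $S$, let $\epsilon=2^{-\alpha L}$. It is NP-hard to distinguish between

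$$r_\epsilon\le3\qquad\text{and}\qquad r_\epsilon\ge\frac1{20\sqrt\alpha}.$$

Consequently, unless P = NP, no polynomial-time algorithm approximates $r_\epsilon$ within a constant factor when $\epsilon$ is part of the input.

The proof uses *label cover*. An instance consists of a biregular bipartite multigraph with vertex classes $\mathcal U,\mathcal V$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e=(u,v)$. A labeling $(a_u,b_v)$ satisfies $e$ if $\pi_e(a_u)=b_v$.

The PCP theorem and parallel repetition [18] (see [12] for regularity) give the following. For each $s>0$ there are fixed alphabets for which it is NP-hard to distinguish *satisfiable* instances, where some labeling satisfies all edges, from *$s$-unsatisfiable* ones, where no labeling satisfies more than a fraction $s$.

We need the graph to be an expander. This is arranged by the known device of dummy questions [13], [4]. Below, averages over vertices and edges are uniform.

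*Lemma 5:* For all $s,\lambda>0$, the above hardness holds for instances such that, for all real functions $\varphi$ on $\mathcal U$ and $\psi$ on $\mathcal V$,

$$E_e\,\varphi(u)\psi(v)\le E\varphi\,E\psi+\lambda(E\varphi^2)^{1/2}(E\psi^2)^{1/2}. \tag{12}$$

*Proof:* Let $\ell=\lceil\lambda^{-2}\rceil$, and replace $\mathcal U,\Sigma$ by $\mathcal U^\ell,\Sigma^\ell$. For each tuple $\tilde u$, each position $j$ and each old edge $e=(\tilde u_j,v)$, join $\tilde u$ to $v$. The new constraint applies $\pi_e$ to the $j$th component of the label.

Biregularity and satisfiability are preserved. So is $s$-unsatisfiability, because fixing $j$ and the other entries of $\tilde u$ turns a new labeling into an old one. Finally, the conditional mean of $\psi(v)$ given $\tilde u$ is an average of $\ell$ independent variables. Its variance is at most $E\psi^2/\ell$, and (12) follows from the Cauchy–Schwarz inequality. □

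*Proof of Theorem 2:* Set

$$h=\lceil\sqrt{2/\alpha}\rceil,\qquad\Lambda=\frac4{\sqrt\alpha},\qquad\lambda=\frac1{2\Lambda^2},\qquad s=\frac1{2h^2\Lambda^4}$$

and take an instance from Lemma 5.

*Construction.* Choose independently a uniform edge $e=(u,v)$, a uniform $z\in\{\pm1\}^\Sigma$, and a vector $\omega\in\{0,\pm h\}^{\Sigma'}$. The entries of $\omega$ are independent and take each of the values $\pm h$ with probability $1/(2h^2)$. Thus $E\omega(b)^2=1$ and $E\omega(b)^4=h^2$.

List the triples $i=(e,z,\omega)$ with multiplicities, so that their law is the uniform law on the list. Repeat the list until its length $N$ satisfies

$$2\cdot9^D\le e^{2\alpha N},\qquad D\doteq|\mathcal U||\Sigma|+|\mathcal V||\Sigma'|. \tag{13}$$

For fixed $\alpha$, the number $N$ is polynomial in the size of the instance.

For $f=(f_u)$ with $f_u\in\mathbb R^\Sigma$, and $g=(g_v)$ with $g_v\in\mathbb R^{\Sigma'}$, define

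$$(Bf)_i=\sum_{a\in\Sigma}z(a)\,\omega(\pi_e(a))f_u(a),\qquad(Cg)_i=\sum_{b\in\Sigma'}\omega(b)g_v(b).$$

Averaging over $z$ and $\omega$ gives

$$E[(Bf)_i^2\mid e]=|f_u|^2,\qquad E[(Cg)_i^2\mid e]=|g_v|^2. \tag{14}$$

Hence $B$ and $C$ are isometries for the mean-square norms. The orthogonal projectors $\Pi_B,\Pi_C$ onto their ranges in $\mathbb R^N$ are rational and computable in polynomial time.

Put $L=2N$ and $\Delta=\operatorname{diag}(\xi)$. The interval system, with state $(p,q)\in\mathbb R^L\times\mathbb R^L$, is

$$\dot p=-p+r\Delta q,\qquad\dot q=-q+Mp,\qquad M\doteq\begin{bmatrix}0&\Pi_C\\ \Pi_B&0\end{bmatrix}. \tag{15}$$

It has the form (2), with $L$ entries of $S$ equal to one and the others zero.

*Satisfiable case.* Let $(a_u,b_v)$ satisfy all edges, and let $f_u,g_v$ be the corresponding coordinate vectors. Then $(Cg)_i=\omega(b_v)$ and $(Bf)_i=z(a_u)\omega(b_v)$. These vectors have the same support $J$, which has size $N/h^2$.

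Condition on the event that $\xi_i$ and $\xi_{N+i}$ have sign $z(a_u)$ for every $i\in J$. This event has probability $2^{-L/h^2}$. Let $\bar\Delta$ be the conditional mean of $\Delta$, and let $\mu=E|\xi_i|\ge1/2$. For $q=(Cg,Bf)$ we have

$$\bar\Delta q=\mu(Bf,Cg),\qquad M\bar\Delta q=\mu q.$$

So $\zeta=(\sqrt{r/\mu}\,\bar\Delta q,\ q)$ is an eigenvector of the conditional mean of $A$. Its eigenvalue is $\sqrt{r\mu}-1$, which is positive for $r\ge3$.

For any $P\succ0$, the quantity $\zeta^T(A^TP+PA)\zeta$ is affine in $\xi$ and has positive conditional mean. The conditional law of $\xi$ is symmetric about its mean, so this quantity is positive with conditional probability at least $1/2$. The violation probability is thus at least

$$2^{-L/h^2-1}>2^{-2L/h^2}\ge\epsilon.$$

Therefore $r_\epsilon\le3$.

*Unsatisfiable case.* Fix $f,g$ of mean-square norm one. Write $\varphi(u)=|f_u|$, $\psi(v)=|g_v|$ and $w_i=(Bf)_i(Cg)_i$. Call an edge *light* if $\varphi(u)\le\Lambda$ and $\psi(v)\le\Lambda$. Split $w=w'+w''$, where $w''$ is the part of $w$ on the light edges.

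By (14), $E[|w_i|\mid e]\le\varphi(u)\psi(v)$. Apply (12) to the pair $\varphi1_{\{\varphi>\Lambda\}},\psi$, and to the pair $\varphi,\psi1_{\{\psi>\Lambda\}}$. This gives

$$E_i|w_i'|\le2(1/\Lambda+\lambda)\le\sqrt\alpha. \tag{16}$$

To bound $w''$, let $c(b)=\sum_{a:\pi_e(a)=b}z(a)f_u(a)$. Averaging $w_i^2$ over $\omega$ gives

$$|c|^2|g_v|^2+2\langle c,g_v\rangle^2+(h^2-3)\sum_bc(b)^2g_v(b)^2.$$

Averaging next over $z$, we find

$$E[w_i^2\mid e]=\varphi(u)^2\psi(v)^2+(h^2-1)\sum_af_u(a)^2g_v(\pi_e(a))^2.$$

Draw labels independently, with probabilities proportional to $f_u(a)^2$ and $g_v(b)^2$, and arbitrarily where these vectors vanish. The last sum equals $\varphi(u)^2\psi(v)^2\theta_e$, where $\theta_e$ is the probability that this labeling satisfies $e$. By unsatisfiability, $E_e\theta_e\le s$. Applying (12) to $\varphi^21_{\{\varphi\le\Lambda\}}$ and $\psi^21_{\{\psi\le\Lambda\}}$, we obtain

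$$E_i(w_i'')^2\le1+\lambda\Lambda^2+h^2\Lambda^4s=2. \tag{17}$$

From (16), (17) and Hoeffding's inequality,

$$\Pr\Big\{\frac1N\sum_{i=1}^N\xi_iw_i>5\sqrt\alpha\Big\}\le e^{-4\alpha N}.$$

The norm of $\Pi_B\operatorname{diag}(\xi_1,\ldots,\xi_N)\Pi_C$ is the maximum of $\frac1N\sum_i\xi_iw_i$ over unit $f,g$. It is at most twice the maximum over $1/4$-nets of the two unit spheres, and these nets supply at most $9^D$ pairs. The matrix $M\Delta M$ is block diagonal, with two blocks of this form up to transposition. By (13), with probability at least $1-e^{-\alpha L}\ge1-\epsilon$,

$$\|M\Delta M\|\le10\sqrt\alpha. \tag{18}$$

It remains to exhibit one Lyapunov function that works whenever (18) holds. Let $r=1/(20\sqrt\alpha)$, so that $r\|M\Delta M\|\le1/2$. Note that $MM^T$ is an orthogonal projector and $MM^TM=M$. Set $\eta=Mp$, $q_1=MM^Tq$ and $q_2=q-q_1$. Along (15),

$$\dot\eta=-\eta+rM\Delta q,\qquad\dot q_1=-q_1+\eta,\qquad\dot q_2=-q_2.$$

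Moreover $r|M\Delta q_1|\le|M^Tq|/2=|q_1|/2$. Consider the positive definite quadratic form

$$V=|\eta|^2+|q_1|^2+(2r^2+1)|q_2|^2+\frac{|p|^2}{4r^2},$$

which does not depend on $\Delta$. The cross terms in $\dot V/2$ are bounded by the left sides of the following inequalities:

$$\tfrac32|\eta||q_1|\le\tfrac34(|\eta|^2+|q_1|^2),\qquad r|\eta||q_2|\le\tfrac18|\eta|^2+2r^2|q_2|^2,\qquad\frac{|p||q|}{4r}\le\frac{|p|^2}{8r^2}+\frac{|q|^2}8.$$

Adding these bounds to the diagonal terms gives $\dot V/2\le-(|q|^2+|p|^2/r^2)/8$. Hence $r_\epsilon\ge1/(20\sqrt\alpha)$.

For the last assertion of the theorem, take $\alpha=2/h^2$ with $h$ an arbitrarily large fixed integer. Then $\alpha L$ is an integer, and $\epsilon$ has polynomial binary length. □

*Remarks:* The hardness is not caused by ill-conditioning. The Lyapunov matrix above is explicit, and its condition number is bounded in terms of $\alpha$ alone. Appending decoupled stable states shows that, for each fixed $\delta>0$, every constant factor remains NP-hard under the restriction $\epsilon\ge2^{-n^\delta}$.

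For the vertex distribution, $\zeta$ is an eigenvector of $A$ itself on the conditioning event. The same gap is then NP-hard for the probability that $A$ is Hurwitz.

## V. Applications

### A. Interval Plants

For (2), we may use whichever of the systems (5), (6) and (10) has the smaller guaranteed conservatism.

*Corollary 1:* Under Assumption 1, quadratic stability of an $n\times n$ interval matrix with $L$ uncertain entries has a polynomial-size LMI safe approximation with conservatism

$$O\left(\min\left\{\sqrt{\ln2n}+\big(\ln(1/\epsilon)\big)^{1/4},\ \ 1+\sqrt{\frac L{\ln(1/\epsilon)}}\right\}\right).$$

In particular, the conservatism is $O(\sqrt{\ln2n}+L^{1/6})=O(n^{1/3})$, uniformly in $\epsilon$.

*Proof:* Combine Theorem 1, for $\nu=2$, with (11). For the uniform bound, use the first term when $\ln(1/\epsilon)\le L^{2/3}$ and the second otherwise. Finally, $L\le n^2$. □

The same bounds in terms of $L$, $\epsilon$ and the order of the LMI hold whenever each uncertain entry has a coefficient of rank at most two. This covers quadratic stabilization by state feedback with interval matrices $(A,B)$. It also covers the Schur-complement forms of the discrete-time Lyapunov inequality and of the bounded real lemma.

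### B. A Matrix with All Entries Uncertain

The square-root loss of the earlier LMIs actually occurs for interval matrices. Let $A_0=-I$, $S_{ij}=1$ for all $i,j$, and $\epsilon=e^{-n}$ with $n\ge3$. For $P=I$ we have $H(t)=(t+t^T)/2$, where $t$ is viewed as an $n\times n$ matrix, and $\sigma^2=(n+1)/2$.

The solutions $P$ of (3) form a convex cone that is invariant under conjugation by signed permutations. By averaging, (3) has a solution $P\succ0$ only if $P=I$ is a solution. Lemma 2 therefore gives $r_\epsilon=O(n^{-1/2})$. The net argument of Section IV shows that the random matrix $[\xi_{ij}]$ has norm $O(\sqrt n)$ with probability at least $1-e^{-n}$. So $r_\epsilon$ is of order $n^{-1/2}$.

The standard arrow LMI requires $r\sigma\sqrt{2n}\le1$, hence $r\le1/n$. System (10) also requires $r\le1/n$, because the all-ones vertex has the eigenvalue $rn-1$. Both lose a factor of order $\sqrt n=\sqrt{\ln(1/\epsilon)}$.

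For (6), put $\tau_{abc}=\sum_i(H_i)_{ab}z_i(c)$. The Frobenius norm of $H(t)$ is at most $|t|$, so

$$\sum_{i,j}\langle H_iz_j,H_jz_i\rangle=\sum_{a,b,c}\tau_{abc}\tau_{acb}\le\sum_{a,b,c}\tau_{abc}^2\le\sum_i|z_i|^2.$$

Thus (7) holds with $Z_0=I$ and $Z_j=0$ for $j\ge1$. The proof of Theorem 1 then solves (6) whenever $4r\sqrt\kappa\le1$. Together with (5), this certifies a radius of order $(n\ln n)^{-1/2}$, which is within $O(\sqrt{\ln n})$ of $r_\epsilon$.

## VI. Conclusion

For LMIs with independent interval parameters and coefficients of bounded rank, the dependence of the conservatism on $\ln(1/\epsilon)$ can be lowered from a square root to a fourth root by an explicit system of polynomial size. For interval matrices it cannot be made constant in polynomial time unless P = NP. When $\ln(1/\epsilon)$ is a small fixed fraction of the number of uncertain entries, the worst-case relaxation is already optimal up to an absolute constant.

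We have not determined the best exponent at intermediate risk levels, nor whether the dependence on the rank can be removed. System (6) also has $O(n^2L^2)$ auxiliary variables. Solving it by inexpensive corrections, in the spirit of [7], would be a useful next step.

## References

[1] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, pp. 419–487, 2023.

[2] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, pp. 811–833, 2002.

[3] A. Ben-Tal and A. Nemirovski, "On safe tractable approximations of chance-constrained linear matrix inequalities," *Math. Oper. Res.*, vol. 34, pp. 1–25, 2009.

[4] A. Bhangale, R. Saptharishi, G. Varma, and R. Venkat, "On fortification of projection games," arXiv:1504.05556, 2015.

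[5] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413, 2014.

[6] G. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Contr.*, vol. 51, pp. 742–753, 2006.

[7] G. Calafiore and B. T. Polyak, "Stochastic algorithms for exact and approximate feasibility of robust LMIs," *IEEE Trans. Automat. Contr.*, vol. 46, pp. 1755–1759, 2001.

[8] S. O. Chan, D. Papailiopoulos, and A. Rubinstein, "On the approximability of sparse PCA," in *Proc. Conf. Learning Theory*, 2016.

[9] B.-D. Chen and S. Lall, "Degree bounds for polynomial verification of the matrix cube problem," arXiv:math/0604573, 2006.

[10] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344, 2026.

[11] S. J. Dilworth and S. J. Montgomery-Smith, "The distribution of vector-valued Rademacher series," *Ann. Probab.*, vol. 21, pp. 2046–2052, 1993.

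[12] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, pp. 634–652, 1998.

[13] U. Feige and J. Kilian, "Two prover protocols: Low error at affordable rates," in *Proc. ACM Symp. Theory of Computing*, 1994.

[14] S. B. Hopkins and S. Tiegel, "Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications," arXiv:2605.25303, 2026.

[15] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis," *Math. Control Signals Syst.*, vol. 6, pp. 99–105, 1993.

[16] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, G. Calafiore and F. Dabbene, Eds. London, U.K.: Springer, 2006.

[17] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, pp. 141–160, 1998.

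[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, pp. 763–803, 1998.

[19] A. M.-C. So, "Moment inequalities for sums of random matrices and their applications in optimization," *Math. Program.*, vol. 130, pp. 125–151, 2011.

[20] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, pp. 73–205, 1995.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
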